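\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dx}{\Delta x}
\newcommand{\dX}{\Delta X}
\newcommand{\dV}{\Delta V}
\newcommand{\dw}{\Delta w}
\renewcommand{\phi}{\varphi}

\title{A short convergence proof of an interior point SQP-type method\\ for log-determinant semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the interior point sequential quadratic programming (SQP)-type method of Okuno and Fukushima for semi-infinite programs with a log-determinant term. Their main theorem states that the iterates are bounded and that every weak* accumulation point is a Karush-Kuhn-Tucker (KKT) point. We give a short, self-contained proof, based on one estimate for the line search and one summed inequality for the merit function. It needs no derivative of the nonsmooth penalty term, no bound on scaling matrices, and no limiting search direction. It also covers starting points that violate the equality constraints.
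\end{abstract}

\section{Introduction}
This paper deals with the log-determinant semi-infinite program, or SIPLOG,
\begin{equation}\label{siplog}
\begin{array}{ll}
{\rm Minimize} & f_\mu(x):=f(x)-\mu\log\det F(x)\\[0.3em]
{\rm subject~to} & g(x,\tau)\le 0\ \ (\tau\in T),\quad F(x)\in S^m_{++},\quad Gx=h.
\end{array}
\end{equation}
The data are a constant $\mu>0$, a compact metric space $T$, a $C^1$ function $f:\R^n\to\R$, a continuous function $g:\R^n\times T\to\R$ that is convex and $C^1$ in $x$, an affine map $F(x)=F_0+\sum_{i=1}^nx_iF_i$ with $F_i\in S^m$, a matrix $G\in\R^{q\times n}$, and a vector $h\in\R^q$. Here $S^m$ is the space of real symmetric matrices of order $m$, and $S^m_{++}$ is the cone of positive definite ones.

Without the semi-infinite constraint, \eqref{siplog} is a barrier subproblem of nonlinear semi-definite programming. For such subproblems, Yamashita, Yabe, and Harada~\cite{YYH} introduced a primal-dual merit function and a globally convergent line search method. Without the matrix terms, \eqref{siplog} is an ordinary semi-infinite program, for which globally convergent SQP methods have long been available; see, e.g., \cite{TFI}. Okuno and Fukushima~\cite{OF} designed an interior point SQP-type method for the full problem and proved its weak* convergence \cite[Theorem~3.1]{OF}. They then used it as a subroutine of a path-following method~\cite{OF2}.

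Our purpose is to simplify the proof of that theorem. The proof in \cite{OF}, which is the only one we know, goes through three lemmas and six propositions.\footnote{These are Lemmas~1--3 and Propositions~2--4 and 6--8. All numbering and comparisons refer to the arXiv version of \cite{OF}.} We keep its usual outline of descent, boundedness, and passage to the limit, but remove most of the intermediate work as follows.
\begin{enumerate}
\item We bound the penalty term at a trial point by a convex combination instead of differentiating it. The bound is uniform over the iterations, so it both terminates the line search and drives the residuals to zero. The three-case calculation of a directional derivative, the dichotomy on the step sizes, and the analysis of limiting directions all disappear.
\item We write the matrix part of the merit function with two copies of one coercive function. A single inequality then replaces the separate arguments for the two determinants, the size of the dual matrix, and the convergence of the merit values.
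\item We handle both admissible dual directions through one matrix identity. Scaled variables and Lyapunov operators are not used, and we never have to show that the dual direction tends to zero.
\end{enumerate}
The uniform bound also supplies two facts used tacitly in the proof of \cite[Proposition~8]{OF}: the Taylor remainder is uniform in the iteration, and the first trial step stays away from zero.

The tools themselves are classical. The formula in Lemma~\ref{lem:D} comes from \cite{YYH} and appears in scaled form in \cite[Lemma~2]{OF}. Estimating a penalty function through its convex model is standard in SQP and composite optimization~\cite{Han,Burke}, and so is bounding Armijo steps by uniform continuity \cite[Chapter~14]{OR}. We prove everything that we need from these sources.

Section~\ref{sec:2} recalls the KKT conditions. Section~\ref{sec:3} states the method and proves the theorem, and Section~\ref{sec:4} comments on the hypotheses.

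\subsection*{Notations}
For $X,Y\in S^m$, we put $X\bullet Y:=\Tr(XY)$, $X\circ Y:=(XY+YX)/2$, and $\|X\|_F:=\sqrt{X\bullet X}$. The relation $X\succeq Y$ means that $X-Y$ is positive semi-definite, and $(\zeta)_+$ is the positive part of $\zeta\in\R$. We write $\M_+(T)$ for the finite nonnegative Borel measures on $T$, with $\|y\|=y(T)$. They form a weak* closed subset of the dual of $\mathcal C(T)$, the space of continuous functions on $T$. Since $\mathcal C(T)$ is separable, each weak* accumulation point of a bounded sequence of measures is the weak* limit of a subsequence.

\section{KKT conditions for the SIPLOG}\label{sec:2}
As in \cite{OF}, a KKT point of \eqref{siplog} is a quadruple $(x,y,z,V)\in\R^n\times\M_+(T)\times\R^q\times S^m$ such that
\begin{align}
&\nabla f(x)-(F_i\bullet V)_{i=1}^n+\int_T\nabla_xg(x,\tau)\,dy(\tau)+G^\top z=0,\label{k1}\\
&F(x)\circ V=\mu I,\quad F(x)\in S^m_{++},\quad V\in S^m_{++},\label{k2}\\
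&\int_Tg(x,\tau)\,dy(\tau)=0,\quad g(x,\tau)\le0\ \ (\tau\in T),\quad Gx=h.\label{k3}
\end{align}
If $F(x)\in S^m_{++}$ and $V=\mu F(x)^{-1}$, then \eqref{k2} holds, and the first two terms of \eqref{k1} add up to $\nabla f_\mu(x)$.

\section{Interior point SQP-type algorithm and its convergence}\label{sec:3}
The method of \cite{OF} moves the pair $w=(x,V)$ within the open set
\[
\Omega:=\{(x,V)\in\R^n\times S^m\mid F(x)\in S^m_{++},\ V\in S^m_{++}\}.
\]
For $w\in\Omega$ and a direction $\dw=(\dx,\dV)$, we abbreviate
\[
X:=F(x),\qquad Z:=X^{1/2}VX^{1/2},\qquad \dX:=\sum_{i=1}^n\dx_iF_i.
\]
An index $r$ on any symbol refers to the $r$-th iteration.

\subsection{Search direction and Lagrange multipliers}
Given $B\in S^n_{++}$ and a tolerance $\gamma>0$, the method finds $\dx\in\R^n$, a finitely supported $y^+\in\M_+(T)$, and $z^+\in\R^q$ such that
\begin{align}
&B\dx+\nabla f_\mu(x)+\int_T\nabla_xg(x,\tau)\,dy^+(\tau)+G^\top z^+=0,\label{q1}\\
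&\int_T\ell(\tau)\,dy^+(\tau)=0,\quad \ell(\tau)\le\gamma\ \ (\tau\in T),\quad G(x+\dx)=h,\label{q2}
\end{align}
and $\ell\le0$ on the support of $y^+$, where $\ell(\tau):=g(x,\tau)+\nabla_xg(x,\tau)^\top\dx$. These are relaxed optimality conditions of a semi-infinite quadratic program.

The convergence theorem allows two dual directions, the HRVW/KSH/M direction and the Nesterov-Todd (NT) direction. Their explicit formulas \cite[Section~3.1]{OF} share the form
\begin{equation}\label{dv}
\dV=\mu X^{-1}-V-\tfrac12\left(A\,\dX\,C+C\,\dX\,A\right),
\end{equation}
with the following matrices $A,C\in S^m_{++}$.
\begin{description}
\item[HRVW/KSH/M direction:] $A=X^{-1}$ and $C=V$.
\item[NT direction:] $A=C=X^{-1/2}Z^{1/2}X^{-1/2}$.
\end{description}
In both cases, $A$ and $C$ depend continuously on $w\in\Omega$, and direct multiplication gives
\begin{equation}\label{axc}
AXC=V.
\end{equation}

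\subsection{Step size along the search direction}
Fix $\nu>0$. The merit function with penalty parameter $\rho$ is $\Phi_\rho(w):=\phi(w)+\rho\,p(x)$, where
\begin{align*}
\phi(w)&:=f_\mu(x)+\nu\psi(w), & \psi(w)&:=X\bullet V-\mu\log\det(XV),\\
p(x)&:=\theta(x)+\|Gx-h\|_1, & \theta(x)&:=\max_{\tau\in T}\,(g(x,\tau))_+.
\end{align*}
The functions $\phi$ and $\psi$ are $C^1$ on $\Omega$, and a prime denotes their derivative along a direction. The line search measures progress against
\[
D:=\dx^\top B\dx-\nu\psi'(w;\dw).
\]
For a fixed $\sigma\in(0,1)$, its first trial step is
\begin{equation}\label{sbar}
\bar s:=\max\{s\in(0,1]\mid s\dX\succeq-\sigma X,\ s\dV\succeq-\sigma V\}.
\end{equation}
This is the eigenvalue rule of \cite{OF}, because $s\dX\succeq-\sigma X$ is equivalent to $s\lambda_{\min}(X^{-1}\dX)\ge-\sigma$, and likewise for $V$. It ensures that $w+s\dw\in\Omega$ for $0\le s\le\bar s$.

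\begin{center}\underline{Algorithm~1 (Okuno and Fukushima \cite{OF})}\end{center}
\begin{description}
\item[Step 0 (Initialization):] Take $w^0\in\Omega$, a finitely supported $y^0\in\M_+(T)$, $z^0\in\R^q$, $\alpha,\beta_1,\beta_2,\sigma\in(0,1)$, and $\delta,\nu,\rho_0,\gamma_0>0$. Put $r:=0$.
\item[Step 1 (Termination):] Stop if $(x^r,y^r,z^r,V_r)$ is a KKT point.
\item[Step 2 (Matrices):] Pick $B_r\in S^n_{++}$ and either of the two dual directions.
\item[Step 3 (Direction):] Obtain $\dw^r$ and $(y^{r+1},z^{r+1}):=(y^+,z^+)$ as in Section~3.1, with $(w,B,\gamma)=(w^r,B_r,\gamma_r)$.
\item[Step 4 (Penalty):] Let $\kappa_r:=\max(\|y^{r+1}\|,\|z^{r+1}\|_\infty)$. Put $\rho_{r+1}:=\rho_r$ if $\rho_r>\kappa_r$, and $\rho_{r+1}:=\kappa_r+\delta$ otherwise.
\item[Step 5 (Line search):] Let $s_r$ be the first of the numbers $s=\bar s_r,\beta_1\bar s_r,\beta_1^2\bar s_r,\ldots$ for which
\begin{equation}\label{armijo}
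\Phi_{\rho_{r+1}}(w^r+s\dw^r)\le\Phi_{\rho_{r+1}}(w^r)-\alpha sD_r+s\rho_{r+1}\gamma_r.
\end{equation}
\item[Step 6 (Update):] Put $w^{r+1}:=w^r+s_r\dw^r$ and $\gamma_{r+1}:=\beta_2\gamma_r$. Increase $r$ by one and go to Step~1.
\end{description}

\subsection{Convergence analysis}
The theorem concerns an infinite run of Algorithm~1 under the following hypotheses.
\begin{description}
\item[Assumption A:] The sequences $\{\rho_r\}$ and $\{x^r\}$ are bounded.
\item[Assumption B:] There are $\eta_1,\eta_2>0$ with $\eta_2I\succeq B_r\succeq\eta_1I$ for all $r$.
\end{description}
Assumption~A of \cite{OF} has two more items. One is the restriction to the two dual directions, which we have placed in Step~2. The other is $Gx^0=h$, which we do not need.

We begin with a standard consequence of convexity; cf.\ \cite[Theorem~25.7]{Rock}.

\begin{Lem}\label{lem:cont}
The map $\nabla_xg$ is continuous on $\R^n\times T$.
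\end{Lem}
\begin{proof}
For each $d\in\R^n$, the function $\nabla_xg(x,\tau)^\top d=\inf_{t>0}\,(g(x+td,\tau)-g(x,\tau))/t$ is an infimum of continuous functions of $(x,\tau)$, hence upper semicontinuous. Replacing $d$ by $-d$ shows that it is also lower semicontinuous.
\end{proof}

The next lemma shows that $D$ is nonnegative and measures both residuals that we must drive to zero.

\begin{Lem}\label{lem:D}
If $\dV$ is given by \eqref{dv}, then
\[
D=\dx^\top B\dx+\nu\,\|Z^{1/2}-\mu Z^{-1/2}\|_F^2.
\]
\end{Lem}
\begin{proof}
Put $U:=V-\mu X^{-1}$ and $E:=X-\mu V^{-1}$, so that $\psi'(w;\dw)=U\bullet\dX+E\bullet\dV$. Transposing \eqref{axc} gives $CXA=V$, and inverting it gives $CV^{-1}A=X^{-1}$. Thus $CEA=U$, and \eqref{dv} yields
\[
E\bullet\dV=-E\bullet U-\Tr(CEA\,\dX)=-E\bullet U-U\bullet\dX.
\]
Hence $-\psi'(w;\dw)=E\bullet U=\Tr(Z-2\mu I+\mu^2Z^{-1})=\|Z^{1/2}-\mu Z^{-1/2}\|_F^2$.
\end{proof}

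We now give the line search estimate. It does not rely on Assumptions~A and B.

\begin{Prop}\label{prop:step}
Let $J$ be a nonempty set of iterations. Suppose that $\{w^r\}_{r\in J}$ lies in a compact subset of $\Omega$, that $\{(\dw^r,\rho_{r+1})\}_{r\in J}$ is bounded, and that $\inf_{r\in J}D_r>0$. Then Step~5 terminates for every $r\in J$, and $\inf_{r\in J}s_r>0$.
\end{Prop}
\begin{proof}
Let $K\subset\Omega$ be a compact neighborhood of the given compact set. For $r\in J$, the directions are bounded and the eigenvalues of $X_r$ and $V_r$ are bounded away from zero. So there is $t_0>0$ such that $\bar s_r\ge t_0$ and $w^r+s\dw^r\in K$ for all $r\in J$ and $s\in[0,t_0]$. The gradients $\nabla\phi$ and $\nabla_xg$ are uniformly continuous for $w\in K$ and $\tau\in T$, the latter by Lemma~\ref{lem:cont}. By the mean value theorem, the remainders $o(s)$ below, as $s\downarrow0$, are therefore uniform in $r\in J$ and $\tau\in T$.

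We drop the index $r$ and write $\rho$ for $\rho_{r+1}$. Take the inner product of \eqref{q1} with $\dx$ and use the two equalities in \eqref{q2}. Since Step~4 ensures $\rho>\max(\|y^+\|,\|z^+\|_\infty)$, we get
\[
\phi'(w;\dw)=-D+\int_Tg(x,\tau)\,dy^+(\tau)+(Gx-h)^\top z^+\le-D+\rho\,p(x).
\]
From \eqref{q2} we also have
\begin{align*}
g(x+s\dx,\tau)&=(1-s)g(x,\tau)+s\ell(\tau)+o(s)\le(1-s)\theta(x)+s\gamma+o(s),\\
G(x+s\dx)-h&=(1-s)(Gx-h).
\end{align*}
As $(1-s)\theta(x)+s\gamma\ge0$, it follows that $p(x+s\dx)\le(1-s)p(x)+s\gamma+o(s)$. Add $\rho$ times this inequality to the first-order expansion of $\phi$. The terms $\pm s\rho\,p(x)$ cancel, leaving
\[
\Phi_\rho(w+s\dw)\le\Phi_\rho(w)-sD+s\rho\gamma+o(s).
\]
Choose $t\in(0,t_0]$, independent of $r$, such that the remainder is at most $s(1-\alpha)\inf_{r\in J}D_r$ for $s\in(0,t]$. Every such $s$ satisfies \eqref{armijo}. The backtracking starts from $\bar s_r\ge t$, so it ends with $s_r\ge\beta_1t$.
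\end{proof}

In particular, Step~5 is always well defined. If $D_r>0$, take $J=\{r\}$. If $D_r=0$, then $\dx^r=0$ and $V_r=\mu X_r^{-1}$ by Lemma~\ref{lem:D}, so $\dw^r=0$ and the first trial step is accepted.

We are ready to prove \cite[Theorem~3.1]{OF}.

\begin{Thm}\label{thm}
Under Assumptions~A and B, the sequence $\{(x^r,y^r,z^r,V_r)\}$ produced by Algorithm~1 is bounded, and each of its weak* accumulation points is a KKT point of SIPLOG~\eqref{siplog}.
\end{Thm}
\begin{proof}
\emph{Boundedness.} Each change of $\rho_r$ raises it by at least $\delta$. By Assumption~A, it therefore equals a constant $\bar\rho$ from some iteration $\bar r$ on. By Step~4, $\|y^r\|$ and $\|z^r\|_\infty$ are at most $\bar\rho$ for $r\ge1$.

Define $b(Y):=\Tr(Y)-\mu\log\det Y$ on $S^m_{++}$. This is the sum of $\lambda-\mu\log\lambda$ over the eigenvalues $\lambda$ of $Y$, and $\lambda-\mu\log\lambda\to\infty$ at both ends of $(0,\infty)$. Thus $b$ is bounded below, and its sublevel sets are compact subsets of $S^m_{++}$. Moreover,
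\[
\Phi_{\bar\rho}(w)\ge\phi(w)=f(x)-\Tr(X)+b(X)+\nu b(Z).
\]
Summing \eqref{armijo} over the accepted steps $s_k\le1$, we obtain, for $r\ge\bar r$,
\begin{equation}\label{sum}
b(X_r)+\nu b(Z_r)+\alpha\sum_{k=\bar r}^{r-1}s_kD_k\le\Phi_{\bar\rho}(w^{\bar r})+\frac{\bar\rho\gamma_0}{1-\beta_2}+\Tr(X_r)-f(x^r).
\end{equation}
The right-hand side is bounded because $\{x^r\}$ is. Each of the three terms on the left is bounded below, so each is also bounded above. Hence $\sum_rs_rD_r<\infty$, and the matrices $X_r$, $Z_r$, and $V_r=X_r^{-1/2}Z_rX_r^{-1/2}$ stay in a compact subset of $S^m_{++}$. Thus $\{w^r\}$ lies in a compact subset of $\Omega$, and the first assertion follows.

\medskip
\emph{The residuals vanish.} In \eqref{q1}, all terms other than $B_r\dx^r$ are now bounded. So $\{\dx^r\}$ is bounded by Assumption~B, and $\{\dV_r\}$ is bounded by \eqref{dv}. For any $\varepsilon>0$, Proposition~\ref{prop:step} shows that $s_rD_r$ is bounded away from zero on $J=\{r\mid D_r\ge\varepsilon\}$. Since $\sum_rs_rD_r<\infty$, the set $J$ is finite. Therefore $D_r\to0$, and Lemma~\ref{lem:D} with Assumption~B gives
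\begin{equation}\label{res}
\dx^r\to0,\qquad B_r\dx^r\to0,\qquad Z_r\to\mu I.
\end{equation}

\medskip
\emph{Passage to the limit.} Let $(x^{r+1},y^{r+1},z^{r+1},V_{r+1})$ converge weakly* to $(x^*,y^*,z^*,V_*)$ along a subsequence. Then $y^*\in\M_+(T)$ and $(x^*,V_*)\in\Omega$. By \eqref{res}, we have $V_*=\mu F(x^*)^{-1}$, which gives \eqref{k2}.

Along the same subsequence, $x^r=x^{r+1}-s_r\dx^r\to x^*$. By Lemma~\ref{lem:cont} and the compactness of $T$,
\[
\nabla_xg(x^r,\cdot)\to\nabla_xg(x^*,\cdot)\quad\mbox{and}\quad\ell_r\to g(x^*,\cdot)\quad\mbox{uniformly on }T.
\]
The measures $y^{r+1}$ are bounded and converge weakly*, so the integrals in \eqref{q1} and \eqref{q2} converge to the integrals of these limits against $y^*$. Since $B_r\dx^r\to0$ and $\gamma_r\to0$, the limit of \eqref{q1} is \eqref{k1}, and the limit of \eqref{q2} is \eqref{k3}.
\end{proof}

\section{Conclusion}\label{sec:4}
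We have derived the convergence theorem of Okuno and Fukushima from a uniform line search estimate and the summed inequality \eqref{sum}, with no added hypothesis. The convexity of $g$ entered only through Lemma~\ref{lem:cont}, so the proof applies unchanged to nonconvex constraints whose gradient $\nabla_xg$ is jointly continuous. We did not use the finite support of the multipliers. Nor did we use the Slater condition assumed in \cite{OF}, although it remains relevant to the solvability of the subproblem in Step~3. As in \cite{OF}, the boundedness of the penalty parameters is assumed, and we have not addressed the question, raised there, of relaxing it.

\end{document}
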